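# HOW MANY CELLS DOES A MIXTURE SAMPLER NEED? QUANTIZATION THRESHOLDS FOR REGULARLY VARYING RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be a random walk whose increments have a density, mean 0, variance 1, a finite moment of order greater than 2, and a regularly varying right tail with index $\alpha>2$. A $k$-cell importance sampler for $P(S_n>b)$ splits the line at each step into at most $k$ sets and alters only their probabilities. The sets and the probabilities may depend on the whole past. We show that the best such sampler is governed by the mean square error $D_k$ of the optimal $k$-level quantizer of one increment. For fixed $k\ge2$ and $b\sim c\sqrt{n\log n}$, we find the decay exponent of the minimal second moment. Bounded relative error is attainable if $c^2>(\alpha-2)(1+(D_{k-1}+D_k)/2)$. If $c>0$ lies strictly below this threshold, the relative error of every $k$-cell sampler grows polynomially. Above the threshold we compute the limit of the minimal relative variance, which is zero for $k\ge3$ and positive for $k=2$. Finally, order $\sqrt{\log n}$ cells are necessary and sufficient for bounded relative error uniformly over $b\ge\sqrt n$, and we identify the limiting constant.

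*Keywords:* Importance sampling; state dependent; mixture; regular variation; moderate deviation; optimal quantization; Lyapunov inequality

*2020 Mathematics Subject Classification:* Primary 65C05; 60G50. Secondary 60F10; 94A34

## 1. Introduction

The aim of this paper is to determine how accurately the tail of a regularly varying random walk can be simulated when each increment is drawn from a mixture of $k$ conditioned copies of its own law. As usual, an estimator is called strongly efficient if its second moment is at most a constant times its squared mean.

Such mixtures are a standard form of state-dependent importance sampling (SDIS) for heavy tails. Dupuis *et al.* (2007) introduced them for a fixed number of summands. At distance $y$ from the target, their sampler conditions the next increment either to exceed $ay$ or not to exceed it, where $a\in(0,1)$. Hult and Svensson (2009) obtained vanishing relative error in that setting by letting $a$ tend to 1. Blanchet and Liu (2008) proved that the two-cell family is strongly efficient for $P(S_n>b)$ as $n\to\infty$, provided that $b\ge n^{1/2+\varepsilon}$. They suggested tuning $a$ towards 1 as a further problem. For the same range they also studied a sampler with a continuously varying weight, which they implemented on a grid of order $bn$ points.

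Later work has taken several directions. Blanchet and Liu (2012) used more components to treat ruin probabilities with Weibull-type tails. Murthy *et al.* (2014) achieved vanishing relative error for $b>n^{1/2+\varepsilon}$ by decomposing the event, and Chan *et al.* (2012) added resampling. On the negative side, Bassamboo *et al.* (2007) showed that changes of measure with independent and identically distributed (i.i.d.) increments are inefficient for a busy-cycle problem. We know of no earlier lower bound for adaptively chosen cells in the moderate deviations range.

The single big jump already dominates once $b$ exceeds $\sqrt{(\alpha-2)n\log n}$ by a constant factor. One might therefore expect two cells to suffice from that level on. We show that no fixed number of cells does. Let $D_k$ be the least mean square error with which an increment can be rounded to $k$ values. Under the assumptions in the abstract, our results are as follows.

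1. For fixed $k\ge2$ and $b\sim c\sqrt{n\log n}$, the minimal second moment is $n^{-w_k(c)+o(1)}$, where $w_k$ is an explicit piecewise linear function of $c^2$ (Theorem 1). The relative error must grow polynomially if $0<c<c_k$, where
$$c_k^2=(\alpha-2)\Big(1+\frac{D_{k-1}+D_k}{2}\Big).$$

2. Strong efficiency is attainable uniformly over $b\ge c\sqrt{n\log n}$ for every $c>c_k$, and we compute the best limiting relative variance (Theorem 2). In particular, when $b/\sqrt n\to\infty$, two cells can give vanishing relative error if and only if $b/\sqrt{n\log n}\to\infty$.

3. If $k\sim\kappa\sqrt{\log n}$, then the minimal relative second moment, maximized over $b\ge\sqrt n$, tends to $\exp((\alpha-2)Q/\kappa^2)$. Here $Q=\frac1{12}(\int f^{1/3})^3$ and $f$ is the increment density (Theorem 3).

The upper bounds use intervals as cells, while the lower bounds allow arbitrary Borel sets. We do not decide whether strong efficiency is attainable at $c=c_k$ itself. The lower bounds say nothing about estimators outside this class.

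Both $D_k$ and $D_{k-1}$ appear because the cells have two competing uses. A step function can imitate an exponential tilt only up to its quantization error, and this error accumulates over the $n$ steps. Far from the target, one cell must also be reserved for a big jump, which leaves $k-1$ for the tilt.

We borrow several ideas. The Lyapunov method comes from Blanchet and Glynn (2008) and Blanchet and Liu (2008), and the control viewpoint from Dupuis and Wang (2004). The square-root rule for the weights on a fixed partition is well known; see Pantaleoni and Heitz (2017). Linearizing a Bellman equation by a power transformation is a device of Zariphopoulou (2001), used there for portfolios with unhedgeable risk.

Section 2 defines the samplers, and Section 3 develops the one-step estimates. The three theorems are proved in Sections 4, 5, and 6. Section 7 evaluates the constants for a Pareto law.

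## 2. SDIS with finitely many cells

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$, mean 0, and variance 1. We assume throughout that $\bar F(x)=P(X>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$, and that $E|X|^{2+\delta}<\infty$ for some $\delta\in(0,1]$. Put $S_m=X_1+\dots+X_m$ and
$$u(m,y)=P(S_m>y),\qquad\theta=\frac\alpha2-1,\qquad L=\log n,\qquad\lambda=\sqrt{nL},\qquad z=\frac b{\sqrt n}.$$
Note that $n\bar F(x)=n^{-\theta+o(1)}$ whenever $x=n^{1/2+o(1)}$.

We use two published results. The first (Nagaev (1979, Theorem 1.9)) states that, with $\bar\Phi$ the standard normal tail,
$$u(n,b)\sim\bar\Phi(z)+n\bar F(b)\quad\text{uniformly over }b\ge\sqrt n.\tag{1}$$
The second concerns $D_k=\inf E(X-q(X))^2$, where $q$ ranges over Borel functions with at most $k$ values. The infimum is positive and is attained by a nondecreasing step function, and
$$k^2D_k\to Q=\frac1{12}\Big(\int f^{1/3}\Big)^3\in(0,\infty);\tag{2}$$
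see Graf and Luschgy (2000, Theorems 4.12 and 6.2). We write $\beta_k=1+D_k$, so that $\beta_1=2$ and $c_k^2=\theta(\beta_k+\beta_{k-1})$.

A *$k$-cell weight* is a positive Borel function $\ell$ with at most $k$ values and $E\ell(X)=1$. The density $\ell f$ is then a mixture of $f$ conditioned on the level sets of $\ell$. A *$k$-cell sampler* draws the $j$th increment from $\ell_jf$, where the $k$-cell weight $\ell_j$ may depend measurably on all earlier increments. It returns the unbiased estimator $\mathbf 1(S_n>b)/\prod_j\ell_j(X_j)$. The minimal second moment is
$$v_k(n,b)^2=\inf E\Big(\frac{\mathbf 1(S_n>b)}{\prod_{j\le n}\ell_j(X_j)}\Big),$$
where the infimum is over all $k$-cell samplers and $E$ refers to the original law. Clearly $u\le v_k\le1$, and $v_k(n,b)$ is nonincreasing in $k$ and in $b$. Every tuning of the mixture family of Blanchet and Liu (2008) is a two-cell sampler.

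## 3. Lyapunov inequalities and quantization

A state $(m,y)$ records the number of remaining steps and the distance to the target. For a nonnegative function $\Gamma$ of $X$, let $\|\Gamma\|=(E\Gamma^2)^{1/2}$ and
$$N_k(\Gamma)=\inf_\ell\,(E(\Gamma^2/\ell))^{1/2},$$
the infimum being over $k$-cell weights. The functional $N_k$ is monotone and homogeneous. Conditioning on the first step gives
$$v_k(m+1,y)\ge N_k(v_k(m,y-X)).\tag{3}$$

We call $g\ge0$ a *$k$-cell Lyapunov function* if $g(0,y)\ge\mathbf 1(y<0)$ and if, for each $m<n$, there are $k$-cell weights $\ell$, measurable in $y$, such that
$$E(g(m,y-X)^2/\ell)\le g(m+1,y)^2.\tag{4}$$
By induction, the sampler using these weights has second moment at most $g(n,b)^2$ (compare Blanchet and Liu (2008, Proposition 1)). Our Lyapunov functions are all bounded by 1. At a point where $g(m+1,y)=1$, we satisfy (4) by taking $\ell=1$.

**Lemma 1.** (i) *Suppose that $\Gamma\le\sum\Gamma_i$, $\ell_i\ge0$, $E\ell_i\le1$, and $E(\Gamma_i^2/\ell_i)\le a_i^2$, where $a_i>0$ and $0/0=0$. If $\ell$ is $\sum a_i\ell_i$ normalized to have mean 1, then $E(\Gamma^2/\ell)\le(\sum a_i)^2$.*

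(ii) *For a weight $\ell$ and a Borel set $B$, put $\Psi(B)=(E(\ell;B)E(\Gamma^2/\ell;B))^{1/2}$. Then $\Psi(B)\ge E(\Gamma;B)$ and $(E(\Gamma^2/\ell))^{1/2}\ge\Psi(B)+\Psi(B^c)$.*

*Proof.* For (i), use $(\sum\Gamma_i)^2\le(\sum a_i\ell_i)\sum\Gamma_i^2/(a_i\ell_i)$. Both claims in (ii) follow from the Cauchy–Schwarz inequality. ∎

We call $a_i$ the *cost* of $\Gamma_i$. A term supported on a set $B$ has cost $\|\Gamma_i\|$ if we take $\ell_i=\mathbf 1_B$. If $B$ is reserved as a cell, we can take $\ell_i=\mathbf 1_B/P(X\in B)$, and the cost becomes $P(X\in B)^{1/2}\|\Gamma_i\|$. Lemma 1 also gives
$$N_k(\Gamma+\Gamma')\le N_k(\Gamma)+\|\Gamma'\|,\qquad N_k(\Gamma)\ge N_{k+1}(\Gamma\mathbf 1_{B^c})+E(\Gamma;B).\tag{5}$$
For the second inequality, note that $\ell\mathbf 1_{B^c}/E(\ell;B^c)$ is a limit of $(k+1)$-cell weights.

We fix the scales
$$t_0=\Big\lceil\frac n{L^4}\Big\rceil,\quad y_0=\frac{\sqrt n}L,\quad T=\frac{\sqrt n}{L^4},\quad H=\frac{L^3}{\sqrt n},\quad A=1+\frac1{nL},\quad\rho_0=n^{-4\alpha}.$$
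Thus $A^n\to1$ and $\bar\Phi(y_0/\sqrt{t_0})=o(\rho_0)$. From now on $n$ is large, and $C$ denotes constants that depend only on $f$ and $\delta$. Let $q_k$ be an optimal $k$-level quantizer, clipped to $[-n^{1/4},n^{1/4}]$ and then centered so that $Eq_k(X)=0$. Finally, put
$$U_\rho(t,y)=\bar\Phi(y/\sqrt t)+\rho.$$

The next lemma says that $U_\rho^{1/\beta_k}$ almost solves the Bellman equation for the small increments. We prove it at the end of the section.

**Lemma 2.** *For all large $n$, the following holds for every $k\ge1$, $t\ge t_0$, $y\in\mathbb R$, and $\rho\in[\rho_0,1]$. Let $G=U_\rho^{1/\beta_k}$, $h=-\partial_y\log G(t,y)$, and*
$$\Gamma_+=G(t,y-X)\mathbf 1(X\le T),\qquad\Gamma_-=G(t,y-X)\mathbf 1(|X|\le T).$$

(i) *$U_\rho(t,y-x)\le2U_\rho(t+1,y)$ for all $x\le T$.*

(ii) *The $k$-cell weight $\ell=1+hq_k$ satisfies $\ell\ge\frac23$ and $E(\Gamma_+^2/\ell)\le A^2G(t+1,y)^2$.*

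(iii) *$E(\Gamma_-^2/\ell)\ge A^{-2}G(t+1,y)^2$ for every $k$-cell weight $\ell$, and also for every $(k+1)$-cell weight that takes a value above 2.*

(iv) *$E\Gamma_-\ge(1-CH^2)G(t+1,y)$.*

We use two shifts of $U_\rho$, the first for upper bounds and the second for lower bounds:
$$V_\rho(m,y)=U_\rho(m+t_0,y-y_0),\qquad W_\rho(m,y)=U_\rho(m,y+2y_0).$$
If $0\le b=O(\lambda)$, the shifts change the argument of $\bar\Phi$ at $(n,b)$ by $O(1/L)$. Hence,
$$V_0(n,b)\sim W_0(n,b)\sim\bar\Phi(z).\tag{6}$$
For $\beta\in[1,2]$, we also have the boundary estimates
$$(1+L^{-1})V_\rho(0,y)^{1/\beta}\ge\mathbf 1(y<0),\qquad(1-L^{-1})W_\rho(t_0,y)^{1/\beta}\le u(t_0,y)+\rho^{1/\beta}+\sqrt{\rho_0}.\tag{7}$$
To see the second, use Chebyshev's inequality when $y\le-y_0$, and use $W_0(t_0,y)\le\rho_0$ otherwise.

**Lemma 3.** *Let $G(m,y)$ and $e(y)$ be bounded and nonnegative, and let $e_0\ge0$. Suppose that $(1-L^{-1})G(t_0,y)\le u(t_0,y)+e_0$ for all $y$, and that*
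$$N_k(G(m,y-X))\ge A^{-1}G(m+1,y)-e(y)$$
*for all $y$ and $t_0\le m<n$. Then, for $t_0\le m\le n$,*
$$v_k(m,y)\ge(1-L^{-1})A^{-m}G(m,y)-e_0-\sum_{0\le j<m-t_0}\|e(y-S_j)\|.$$

*Proof.* Use induction on $m$, with (3), the first inequality in (5), and Minkowski's inequality. ∎

*Proof of Lemma 2.* For $1\le j\le4$, we have $|\partial_y^jU_\rho|\le CH^jU_\rho$. This follows from Mills' ratio when $|y|\le L\sqrt t$. For larger $|y|$, the derivative is at most $\rho_0t^{-j/2}$. Since $\partial_tU_\rho=\frac12\partial_y^2U_\rho$, we obtain
$$|\partial_y^jG|\le CH^jG\quad(j\le3),\qquad|\partial_t^jG|\le CH^{2j}G\quad(j\le2).$$
As $HT=1/L$, part (i) follows for $|x|\le T$. For $x<-T$, it follows by monotonicity.

The heat equation for $G^{\beta_k}$ reads $2G_t/G=G_{yy}/G+D_kh^2$. Therefore,
$$\frac{G(t+1,y)^2}{G(t,y)^2}=1+\frac{G_{yy}}G+D_kh^2+O(H^4).\tag{8}$$
Let $\Gamma$ be either of $\Gamma_\pm/G(t,y)$. On $\{|X|\le T\}$, we have $\Gamma=1+hX+X^2G_{yy}/(2G)+O(H^3|X|^3)$, and elsewhere $0\le\Gamma\le1$. The moment assumption and $H\le1/T$ give
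$$E\Gamma=1+\frac{G_{yy}}{2G}+O(T^{-2-\delta}),\qquad\|\Gamma-1-hX\|^2=O(T^{-2-\delta}).\tag{9}$$
This proves (iv). Next, for any weight $\ell$,
$$E(\Gamma^2/\ell)=2E\Gamma-1+\mathcal E(\ell),\qquad\text{where}\quad\mathcal E(\ell)=E\frac{(\Gamma-\ell)^2}\ell.$$
By (8) and (9), parts (ii) and (iii) follow once we bound $\mathcal E(\ell)$ from above and from below, respectively, by $D_kh^2+o(1/(nL))$.

Put $R=n^{1/4}$, so that $\|X\mathbf 1(|X|>R)\|\le Cn^{-\delta/8}$. Clipping the quantizer adds at most $2\|X\mathbf 1(|X|>R)\|$ to its root mean square error, and centering does not increase that error. The weight in (ii) is $1+O(HR)$. So (9) gives
$$\mathcal E(\ell)\le(1+CHR)\big(h\sqrt{D_k}+CHn^{-\delta/8}+CT^{-1-\delta/2}\big)^2\le D_kh^2+n^{-1-\delta/8+o(1)}.$$

For (iii), choose $\omega=CHR$ such that $|\Gamma-1|\le\omega$ on $\{|X|\le R\}$. Let $\ell'$ be $\ell$ clipped to $[1-\omega,1+\omega]$. If $\ell$ has $k+1$ values, one of which exceeds 2, redefine $\ell'$ on that level set to equal its value on another level set. In either case, $\ell'$ has at most $k$ values.

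On $\{|X|\le R\}$, we have
$$\frac{(\Gamma-\ell)^2}\ell\ge\frac{(\Gamma-\ell')^2}{1+\omega}.$$
Indeed, the left-hand side is a convex function of $\ell$ with its minimum at $\Gamma$, so clipping decreases it. On the redefined level set, the left-hand side exceeds $\frac14$ and the right-hand side is at most $4\omega^2$. On $\{|X|>R\}$, we have $|1+hX-\ell'|\le CH|X|$. The definition of $D_k$ and (9) now give
$$h\sqrt{D_k}\le\|1+hX-\ell'\|\le((1+\omega)\mathcal E(\ell))^{1/2}+CT^{-1-\delta/2}+CHn^{-\delta/8}.$$
Hence, $\mathcal E(\ell)\ge D_kh^2-n^{-1-\delta/8+o(1)}$. ∎

## 4. The optimal decay rate via Lyapunov bounds

Fix $k\ge2$, and put $s_+=(Ln\bar F(T))^{1/2}=n^{-\theta/2+o(1)}$ and $\rho_+=s_+^{\beta_k}$. Our candidate Lyapunov function is $g=\min(1,g_1,g_2)$, where
$$g_1=(1+L^{-1})A^{2m}V_{\rho_+}^{1/\beta_k},\qquad g_2=\begin{cases}6s_+A^m(V_{\rho_0}/\rho_+)^{1/\beta_{k-1}}+m\bar F(T)&\text{if }V_{\rho_0}\le2\rho_+,\\ \infty&\text{otherwise.}\end{cases}$$
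The function $g_1$ corresponds to spending all $k$ cells on the tilt, and $g_2$ to reserving one of them for a jump.

**Algorithm 1.** The parameters $n$, $b$, and $k$ are given.

(i) Set $y=b$ and $Z=1$.

(ii) For $m=n-1,\dots,0$, evaluate $g$, $g_1$, and $g_2$ at $(m+1,y)$, and choose $\ell$ as follows.

- If $g=1$, take $\ell=1$.
- If $g=g_1<1$, take $\ell=1+hq_k$, with $h=-\partial_y\log V_{\rho_+}(m,y)/\beta_k$.
- Otherwise, put $h=-\partial_y\log V_{\rho_0}(m,y)/\beta_{k-1}$, and take $\ell(x)$ proportional to
$$\big[(g_2-(m+1)\bar F(T))(1+hq_{k-1}(x))+m\bar F(T)\big]\mathbf 1(x\le T)+\mathbf 1(x>T).$$

Then draw $X$ from $\ell f$, and update $Z\leftarrow Z/\ell(X)$ and $y\leftarrow y-X$.

(iii) Return $Z\mathbf 1(y<0)$.

**Theorem 1.** *Fix $k\ge2$.*

(a) *If $0<c<\sqrt{\theta\beta_k}$, then, uniformly over $0\le b\le c\lambda$,*
$$v_k(n,b)^2\sim\bar\Phi(z)^{2/(1+D_k)}.$$
*If $c<\sqrt\theta$, this is also uniform in $k$.*

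(b) *If $b/\lambda\to c\in(0,\infty)$, then $v_k(n,b)^2=n^{-w_k(c)+o(1)}$, where*
$$w_k(c)=\min\Big\{\frac{c^2}{\beta_k},\ \theta+\frac{c^2-\theta\beta_k}{\beta_{k-1}},\ 2\theta\Big\}.$$

*The second moment of Algorithm 1 has the same asymptotics in both cases.*

*Proof.* *Step 1: $g$ is a Lyapunov function.* The boundary condition follows from (7), since $g_2(0,y)=\infty$ for $y<0$.

Suppose that $g(m+1,y)=g_1(m+1,y)$. Lemma 2(ii) and $g\le1$ give
$$E(g(m,y-X)^2/\ell)\le A^{-2}g_1(m+1,y)^2+\tfrac32\bar F(T).$$
We have $\bar F(T)=(A-1)s_+^2\le(A-1)g_1^2$ and $A^{-2}+\frac32(A-1)\le1$. So (4) holds.

Suppose next that $g_2<g_1$ at $(m+1,y)$. Wherever $\rho_+\le V_{\rho_0}\le2\rho_+$, we have $g_1\le6s_+\le g_2$. Hence, $V_{\rho_0}(m+1,y)<\rho_+$. By Lemma 2(i), $g_2(m,y-X)$ is finite on $\{X\le T\}$. On that set, its first term costs $g_2(m+1,y)-(m+1)\bar F(T)$, by Lemma 2(ii) with $k-1$ cells, and its second term costs $m\bar F(T)$. The reserved cell $(T,\infty)$ costs at most $\bar F(T)$. Lemma 1(i) gives (4), with the weight used in the algorithm.

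*Step 2: upper bounds.* In the range of (a), $\rho_+=o(\bar\Phi(z))$. So $g_1(n,b)\sim\bar\Phi(z)^{1/\beta_k}$ by (6).

For (b) and for later use, we show that, for fixed $c'\ge0$ and $c''>0$,
$$\sup\{g(m,y)^2:\ m\le n,\ y\ge c'\sqrt{mL}+c''\lambda\}\le n^{-w_k(c'+c'')+o(1)}.\tag{10}$$
On this set, $V_0\le n^{-\zeta/2+o(1)}$ with $\zeta=(c'+c'')^2$. If $\zeta\le\theta\beta_k$, then $g_1^2\le n^{-\zeta/\beta_k+o(1)}$. Otherwise $g_2$ is finite, and, because $(\rho_0/\rho_+)^{1/2}\le n^{-\alpha}$,
$$g_2^2\le n^{-\theta-(\zeta-\theta\beta_k)/\beta_{k-1}+o(1)}+n^{-2\theta+o(1)}.$$
This proves (10), and with it the upper bound in (b).

*Step 3: the first lower bound.* Write $W=W_{\rho_0}$. By (7) and Lemma 2(iii), Lemma 3 applies to $W^{1/\beta_k}$ with $e=0$. It gives
$$v_k(m,y)\ge(1-L^{-1})A^{-m}W(m,y)^{1/\beta_k}-2\sqrt{\rho_0},\qquad t_0\le m\le n.\tag{11}$$
Together with (6), this completes (a), and it completes (b) when $c^2\le\theta\beta_k$. The estimates behind (a) are uniform in $k$ when $c^2<\theta$, since $\rho_+\le s_+$.

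*Step 4: a cell must be given up.* Put $s_-^2=\bar F(L\sqrt n)/(LH^2)=n^{-\theta+o(1)}$ and $\rho_-=s_-^{\beta_k}$. We claim that
$$v_k\ge\underline g:=\tfrac14s_-A^{-m}(W/\rho_-)^{1/\beta_{k-1}}\tag{12}$$
on the set $\mathcal D=\{t_0\le m\le n,\ y\le2L\sqrt n,\ W\le2\rho_-\}$. Note that $\underline g\le s_-/2$ on $\mathcal D$. Three cases are immediate.

- If $W\ge\rho_-$, then (11) gives $v_k\ge(1-o(1))s_-$.
- If $W\le2\rho_0$, then $\underline g\le n^{-\alpha}$, while $v_k\ge u(m,2L\sqrt n)=n^{-\theta+o(1)}$ by (1).
- If $m=t_0$ and $W>2\rho_0$, then $y\le-y_0$, so $v_k\ge u\ge\frac12$.

It remains to treat, by induction, the points of $\mathcal D$ with $2\rho_0<W(m+1,y)<\rho_-$. There $y\le L\sqrt n$, and $(m,y-x)\in\mathcal D$ for $|x|\le T$ by Lemma 2(i). Let $\Gamma=v_k(m,y-X)$, and let $\ell$ be any $k$-cell weight.

If $\ell$ takes a value above 2, then Lemma 2(iii), with $k-1$ in place of $k$, gives $E(\Gamma^2/\ell)\ge\underline g(m+1,y)^2$. If instead $\ell\le2$, we use the fact that $\Gamma\ge P(S_m>0)\ge\frac13$ on $\{X>L\sqrt n\}$. By the Cauchy–Schwarz inequality and Lemma 2(iv),
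$$E(\Gamma^2/\ell)\ge E(\Gamma;|X|\le T)^2+\tfrac1{18}\bar F(L\sqrt n)\ge(1-CH^2)\,\underline g(m+1,y)^2+\tfrac1{18}LH^2s_-^2.$$
The right-hand side is again at least $\underline g(m+1,y)^2$. So (3) proves (12).

If $c^2>\theta\beta_k$, then $(n,b)\in\mathcal D$, and (12) gives the second term in $w_k(c)$. The third term comes from $v_k\ge u\ge n^{-\theta+o(1)}$. ∎

**Corollary 1.** *Fix $k\ge2$. If $b/\lambda\to c\in(0,c_k)$, then $v_k(n,b)^2/u(n,b)^2=n^{\eta+o(1)}$, where $\eta=\min(c^2,2\theta)-w_k(c)>0$. If $z\to\infty$ and $b/\lambda\to0$, then $v_k(n,b)/u(n,b)\to\infty$.*

*Proof.* Combine Theorem 1 with (1). We have $w_k(c)<c^2$ because $D_k>0$, and $w_k(c)<2\theta$ exactly when $c<c_k$. ∎

## 5. The relative variance above the threshold

Write $\gamma=\sqrt{\theta\beta_2}$, so that $\gamma<c_2$.

**Theorem 2.** *Fix $k\ge2$, and let $b/\lambda\to c\in(c_k,\infty]$. Then*
$$\lim_{n\to\infty}\frac{v_k(n,b)}{u(n,b)}=\begin{cases}\displaystyle\int_0^1\Big(1-\frac{\gamma\sqrt t}c\Big)^{-\alpha/2}dt&\text{if }k=2,\\[2mm]1&\text{if }k\ge3.\end{cases}$$
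*For $k=2$ and $c=c_2$, the integral is a lower bound for the limit inferior.*

By passing to subsequences, we obtain strong efficiency uniformly over $b\ge c\lambda$ for each $c>c_k$. The integral exceeds 1 unless $c=\infty$. With Corollary 1, this gives the criterion for vanishing relative error stated in the introduction. The proof shows that, along typical paths, an asymptotically optimal two-cell cut is about $y-\gamma\sqrt{mL}$. In the parametrization of Blanchet and Liu (2008), this is $a\approx1-\gamma\sqrt{mL}/y$.

We need one more auxiliary function, built from truncated exponential moments as in Fuk and Nagaev (1971). Since $e^s\le1+s+2s^2$ for $s\le2$,
$$E(e^{2rX};X\le1/r)\le e^{8r^2},\qquad r>0.\tag{13}$$
Suppose that $\liminf b/\lambda>0$, and fix a small $\varepsilon>0$. With $r=r_0(\log b)/b$, define
$$\Pi(m,y)^2=\min\{1,\ e^{-2r(y-(1-\varepsilon)b)+8r^2m}+m\bar F(1/r)\}.$$
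Here $n(\log b)/b^2=O(1)$ and $n\bar F(1/r)\le b^{2-\alpha+o(1)}$. So we can fix $r_0>0$ small enough that, for some $\eta>0$,
$$\|\Pi(m,y-X)\|\le\Pi(m+1,y),\qquad\Pi(m,y)=1\ \text{ for }y\le(1-\varepsilon)b,\qquad\Pi(n,b)\le b^{-\eta}.\tag{14}$$

*Proof of Theorem 2.* Since $c_k^2>2\theta$, (1) gives $u(n,b)\sim n\bar F(b)$.

*Step 1: a preliminary Lyapunov function.* For small $\varepsilon$, there is a $k$-cell Lyapunov function $g\le1$ with the following properties, where the suprema also run over $m\le n$:
$$\Lambda:=\sup_{y\ge(1-2\varepsilon)b}g\le n\bar F(b)\,b^{o(1)},\qquad\sup_{y\ge\varepsilon b}g=o(1),\tag{15}$$
and, if $k=2$,
$$\sup_{y\ge\gamma\sqrt{mL}+\varepsilon b}g^2=o(n\bar F(b)).\tag{16}$$
For $c<\infty$, take the function of Section 4 and apply (10), noting that $w_2>\theta$ to the right of $\gamma$.

For $c=\infty$, take
$$g=\min\{1,\ e^{-r'y+4r'^2m}+m\bar F(1/r')\},\qquad r'=\frac{2\alpha\log b}{\varepsilon b}.$$
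By (13) and Lemma 1(i), this is a two-cell Lyapunov function with cut $1/r'$. As $r'^2n=o(\log b)$, it is at most $n\bar F(b)b^{o(1)}$ on $\{y\ge\varepsilon b\}$. This implies (15) and (16).

*Step 2: the upper bound.* Put
$$\phi(t)=\begin{cases}(1-2\varepsilon)^{-\alpha/2}(1-2\varepsilon-\gamma\sqrt t/c)^{-\alpha/2}&\text{if }k=2,\\(1-2\varepsilon)^{-\alpha}&\text{if }k\ge3.\end{cases}$$
Let $J_0=\varepsilon n\bar F(b)$ and $J_{m+1}=J_m+(\phi(m/n)+\varepsilon)\bar F(b)$. Define $g_3=J_m+\Lambda\Pi(m,y)$ for $y\ge(1-2\varepsilon)b$, and $g_3=\infty$ otherwise. We show that $g^*=\min(g,g_3)$ is a Lyapunov function.

Only points with $g_3(m+1,y)<g(m+1,y)$ need to be checked. At such points, $y>(1-\varepsilon)b$ by (14) and the definition of $\Lambda$. Let $\Gamma=g^*(m,y-X)$. Then
$$\|\Gamma\mathbf 1(X\le\varepsilon b)\|\le J':=J_m+\Lambda\Pi(m+1,y),$$
and, by (15), $\Gamma=o(1)$ uniformly on $\{X\le(1-2\varepsilon)b\}$.

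If $k\ge3$, cut at $\varepsilon b$ and at $(1-2\varepsilon)b$. The three cells cost at most $J'$, $o(\bar F(b))$, and $\bar F((1-2\varepsilon)b)$.

If $k=2$, cut at $x_m=(1-2\varepsilon)b-\gamma\sqrt{mL}$, which exceeds $\varepsilon b$. By (16) and $J'\ge\varepsilon n\bar F(b)$,
$$E(\Gamma^2;X\le x_m)\le J'^2+o(n\bar F(b)^2)\le(J'+o(\bar F(b)))^2.$$
The upper cell costs at most
$$\bar F(x_m)^{1/2}\big(\bar F((1-2\varepsilon)b)+o(\bar F(b))\big)^{1/2}=(\phi(m/n)+o(1))\bar F(b).$$

In both cases, the total cost is at most $g_3(m+1,y)$, so (4) holds. By (14) and (15),
$$v_k(n,b)\le J_n+\Lambda b^{-\eta}=n\bar F(b)\Big(\int_0^1\phi(t)\,dt+2\varepsilon+o(1)\Big).$$
Now let $\varepsilon\to0$.

*Step 3: the lower bound.* Since $v_k\ge u$, we need only consider $k=2$ and $c_2\le c<\infty$. Define
$$B_m=\{X>(1+\varepsilon)b-(\gamma-\varepsilon)\sqrt{mL}\},\qquad B'=\{X>(1+2\varepsilon)b\}\subset B_m.$$
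Put $\Delta_m=(1-\varepsilon)^2(P(B_m)P(B'))^{1/2}=O(\bar F(b))$, and let
$$K_m=\sum_{\varepsilon n\le i<m}\Delta_i,\qquad\pi_m(y)=P\Big(\max_{0\le j\le m}|y-b-S_j|\le\varepsilon b\Big).$$
We prove by induction that $v_2(m,y)\ge K_m\pi_m(y)$. In the step from $m$ to $m+1$, we may assume that $m\ge\varepsilon n$ and $|y-b|\le\varepsilon b$.

Let $\Gamma=v_2(m,y-X)$. For small $\varepsilon$, we have $X>2\varepsilon b$ on $B_m$, so $\pi_m(y-X)=0$ there. Hence,
$$E(\Gamma;B_m^c)\ge K':=K_m\pi_{m+1}(y),\qquad K'=O(n\bar F(b)).$$
On $B_m$, Theorem 1(a) with $m$ in place of $n$ gives $\Gamma^2\ge n^{-\theta+\eta'}$ for some $\eta'>0$. On $B'$, Chebyshev's inequality gives $\Gamma\ge1-o(1)$.

Let $\ell$ be any two-cell weight. Suppose first that $P(B_m,\ \ell\le1)\ge\varepsilon P(B')$. Since $n\bar F(b)=n^{-\theta+o(1)}$,
$$E(\Gamma^2/\ell)\ge K'^2+\varepsilon P(B')n^{-\theta+\eta'}\ge(K'+\Delta_m)^2.$$
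Otherwise, the set $B^*=B_m\cap\{\ell>1\}$ carries at least a fraction $1-\varepsilon$ of the probability of $B_m$, and also of that of $B'$. Moreover, $\ell$ is constant on $B^*$, because one of its two values is at most 1. Lemma 1(ii) then gives
$$(E(\Gamma^2/\ell))^{1/2}\ge K'+(P(B^*)E(\Gamma^2;B^*))^{1/2}\ge K'+\Delta_m.$$
As $K'+\Delta_m\ge K_{m+1}\pi_{m+1}(y)$, (3) completes the induction.

Finally, $\pi_n(b)\to1$ by Kolmogorov's inequality. By regular variation, $K_n/(n\bar F(b))$ tends to the stated integral as $n\to\infty$ and then $\varepsilon\to0$. ∎

## 6. A growing number of cells

When the number of cells grows at least as fast as $\sqrt{\log n}$, the minimal second moment obeys an analogue of (1).

**Theorem 3.** *Let $k=k_n$ satisfy $k_n/\sqrt{\log n}\to\kappa$. If $\kappa\in(0,\infty]$, then, uniformly over $b\ge\sqrt n$,*
$$v_k(n,b)\sim\bar\Phi(z)^{1/(1+D_k)}+n\bar F(b).\tag{17}$$
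*For every $\kappa\in[0,\infty]$,*
$$\lim_{n\to\infty}\ \sup_{b\ge\sqrt n}\frac{v_k(n,b)^2}{u(n,b)^2}=\exp\Big(\frac{(\alpha-2)Q}{\kappa^2}\Big),\tag{18}$$
*where the right-hand side is $\infty$ for $\kappa=0$ and $1$ for $\kappa=\infty$.*

*Proof.* Let $\kappa>0$. It suffices to prove (17) along sequences with $b/\lambda\to c\in[0,\infty]$. If $c=0$, it follows from Theorem 1(a). If $c=\infty$, it follows from $u\le v_k\le v_2$, Theorem 2, and $\bar\Phi(z)^{1/2}=o(n\bar F(b))$.

Now let $0<c<\infty$. By (2), $(D_{k+j}-D_k)L\to0$ for each fixed integer $j$. Hence,
$$\bar\Phi(z)^{1/\beta_{k+j}}\sim\bar\Phi(z)^{1/\beta_k}.\tag{19}$$

*The upper bound.* Take
$$g(m,y)=\min\Big\{1,\ (1+L^{-1})A^mV_{\rho_0}(m,y)^{1/\beta_{k-2}}+m\bar F((1-3\varepsilon)b)+m\bar F(T)\Pi(m,y)\Big\}.$$
There is an $\eta'>0$ such that $g\le n^{-\eta'}$ whenever $y\ge\varepsilon b$.

We verify (4) by Lemma 1(i). On $\{X\le T\}$, we handle the first term by Lemma 2(ii) with $k-2$ cells, and the other two terms by their norms, using (14). We reserve the cells $(T,(1-2\varepsilon)b]$ and $((1-2\varepsilon)b,\infty)$. If $y\le(1-\varepsilon)b$, their total cost is at most $\bar F(T)=\bar F(T)\Pi(m+1,y)$. Otherwise, it is at most
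$$n^{-\eta'}\bar F(T)+\bar F((1-2\varepsilon)b)\le\bar F((1-3\varepsilon)b).$$
So $g$ is a $k$-cell Lyapunov function. By (6), (14), and (19),
$$v_k(n,b)\le(1+o(1))\big(\bar\Phi(z)^{1/\beta_k}+n\bar F((1-3\varepsilon)b)\big).$$

*The lower bound.* Put $\beta=\beta_{k+1}$ and $\Delta=(1-\varepsilon)\bar F((1+2\varepsilon)b)$, and let
$$G(m,y)=\big(W_0(m,y)+(m\Delta)^\beta\big)^{1/\beta}.$$
Apply the second inequality in (5) with $B=(T,\infty)$, and then Lemma 2(iii) with $k+1$ cells and $\rho=(m\Delta)^\beta$. This gives
$$N_k(G(m,y-X))\ge A^{-1}\big(W_0(m+1,y)+(m\Delta)^\beta\big)^{1/\beta}+E(G(m,y-X);X>T).$$
By the triangle inequality for the $\beta$-norm on $\mathbb R^2$, the first term is at least $A^{-1}G(m+1,y)-\Delta$. If $y\le(1+\varepsilon)b$, the second term is at least $\Delta$, because $G(m,y-X)\ge1-\varepsilon$ when $X>(1+2\varepsilon)b$.

In view of (7), Lemma 3 applies with $e(y)=\Delta\mathbf 1(y>(1+\varepsilon)b)$ and $e_0=t_0\Delta+\sqrt{\rho_0}$. At $(n,b)$, the error terms add up to $o(n\Delta)$ by Chebyshev's inequality. Since $\beta\to1$, (6) and (19) give
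$$v_k(n,b)\ge(1-o(1))\big(\bar\Phi(z)^{1/\beta_k}+n\Delta\big).$$
Letting $\varepsilon\to0$ in the two bounds proves (17).

*The worst level.* If $b/\lambda\to c<\infty$, then (2) gives $\bar\Phi(z)^{1/\beta_k}/\bar\Phi(z)\to\exp(Qc^2/(2\kappa^2))$. By (1) and (17), $v_k/u$ is asymptotic to a weighted average of this number and 1, with weights proportional to $\bar\Phi(z)$ and $n\bar F(b)$. The first weight tends to 1 if $c^2<2\theta$, and to 0 if $c^2>2\theta$. For $c=\infty$, we have already seen that $v_k/u\to1$. Hence, the supremum of $v_k/u$ tends to $\exp(Q\theta/\kappa^2)$, which is (18). The case $\kappa=0$ follows by monotonicity in $k$. ∎

## 7. A Pareto example

Let $X$ be the standardized version of a variable $Y$ with $P(Y>x)=x^{-3}$ for $x\ge1$. A single cut at $Y=s$ explains a fraction $3(s-1)/(s^2+s+1)$ of the variance. This fraction is largest at $s=1+\sqrt3$. Consequently,
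$$D_2=4-2\sqrt3,\qquad c_2^2=\frac{7-2\sqrt3}2\approx1.768,\qquad\gamma\approx0.876.$$

The big jump dominates the probability for every $c>1$. For two-cell samplers, however, the minimal relative second moment at $c=1$ grows like $n^{(5-2\sqrt3)/4}\approx n^{0.384}$, compared with $n^{1/2}$ for crude Monte Carlo. It continues to grow polynomially for all $c<c_2\approx1.330$.

For $c>c_2$, it converges to
$$\frac{16}{p^2(1+p)^4},\qquad p=\sqrt{1-\gamma/c}.$$
This limit is about $7.5$ just above $c_2$, $3.0$ at $c=2$, and $1.2$ at $c=10$. With a third cell, the limit is 1 throughout this range.

Finally, $Q=9$. With $k\sim\kappa\sqrt{\log n}$ cells, the minimal relative second moment at the worst level $b\ge\sqrt n$ therefore tends to $e^{9/\kappa^2}$.
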